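\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\begin{document}

\title{The $\pi^2/6$ Law of Greedy Max-Min Client Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), a round lasts as long as its slowest upload, so assigning $N$ channels to $U\ge N$ clients is a max-min matching problem. Greedy matching with a better alternative (GMBA) lets the clients pick channels in a fresh random order in each round and keeps the best matching seen. Some order is known to be optimal, but this only bounds the expected waiting time by $U!$. In this paper, we determine the waiting time for a fixed matrix of independent and identically distributed rewards. For $U=O(N)$, GMBA first becomes optimal after $\exp\{(\pi^2/6+o(1))U/\ln N\}$ rounds with high probability, and a dilogarithm gives the exponent for every $U\ge N$. For $U=O(N)$ we also obtain the whole learning curve. With uniform rewards, the bottleneck after $t$ rounds is $(\pi^2/6+o(1))/\ln t$ below one until the optimum is approached. The regret is therefore of order $T/\ln T$ over every polynomial horizon, even if all rewards are known. These results follow from a large deviation estimate for greedy orders that holds for almost every individual matrix, down to the exact optimum. Finally, if $U/N\to\alpha>1$, letting the channels pick the clients cuts the waiting time to $\exp(N^{1/\alpha+o(1)})$.
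\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} latency of federated learning (FL) over wireless links is set by stragglers. A server with $N$ channels and $U\ge N$ clients therefore looks for an assignment whose worst link is as good as possible. Wei \emph{et al.}~\cite{Wei} reduce delay minimization in differentially private FL to one such max-min matching problem per round. Besides an exact solver, they propose greedy matching with a better alternative (GMBA). In each round, the clients take their best available channels in a uniformly random order, and the outcome replaces the current matching if its minimum reward is larger. Comparing a random proposal with the incumbent schedule goes back to Tassiulas~\cite{Tassiulas}, and Kang and Joo~\cite{KangJoo} used random greedy orders in this way for the sum of rewards.

GMBA is supported by the fact that at least one order produces an optimal matching~\cite[Theorem~2]{Wei}. This is related to the classical description of Pareto efficient allocations as outcomes of serial dictatorship~\cite{AS}. The work in~\cite{CR} proves a corresponding statement for the sum of rewards and studies the query complexity of finding a good order. These results do not count the good orders. The bound they give on the expected time of random search is $U!$, or $U!/(U-N)!$ since only the first $N$ clients matter.

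For random inputs, the optimal bottleneck value is well understood~\cite{ER,Pferschy}. So is a \emph{single} greedy pass, in terms of the ranks received~\cite{FP,Knuth,PW} and the size of the matching~\cite{MJ}. Repeated passes on one instance are used in~\cite{CH} to estimate the \emph{mean} welfare. GMBA, however, retains the \emph{best} of many passes over the same matrix. Its behavior depends on events that have exponentially small probability over the order, with the matrix held fixed. Averaging over the matrix yields only an upper bound on such a probability, because the average may come from rare matrices.

This paper asks how many rounds GMBA needs on a typical reward matrix. We know of no earlier treatment of this question, and we answer it with four results.
\begin{itemize}
\item For $U=O(N)$, we find the logarithmic asymptotics of the fraction of orders that meet a bottleneck target on a typical matrix. The target may be the exact optimum, and the square case $U=N$ is included.
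\item For every $U\ge N$, we determine the logarithm of the time to optimality up to a factor $1+o(1)$. For $U=N$ it is $\pi^2N/(6\ln N)$, whereas $\ln N!\sim N\ln N$.
\item For $U=O(N)$, we derive the bottleneck value as a function of the number of rounds, and the resulting regret.
\item We show that exchanging the roles of clients and channels lowers the logarithm of the waiting time from $N^{1-o(1)}$ to $N^{1/\alpha+o(1)}$ when $U/N\to\alpha>1$.
\end{itemize}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:prob} presents the large deviation estimate, Section~\ref{sec:perf} applies it to GMBA, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Reward Model}
Client $i$ has mean reward $\mu_{i,j}$ on channel $j$. The $UN$ rewards are drawn independently from a continuous distribution function $F$. They are then held fixed and are known to the server, so that we measure the cost of the search alone. It is convenient to use the \emph{costs}
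\begin{equation}
c_{i,j}=-\ln F(\mu_{i,j}),
\end{equation}
which are independent exponential variables of rate one. Larger rewards correspond to smaller costs. As GMBA only makes comparisons, its decisions do not depend on $F$.

A \emph{schedule} is a matching that covers all $N$ channels, and its \emph{bottleneck} is its largest cost. Maximizing the minimum reward of the scheduled clients is the same as minimizing the bottleneck. We write $\theta^\star$ for the optimal bottleneck and $G(\theta)$ for the bipartite graph of pairs with $c_{i,j}\le\theta$.

\subsection{Greedy Matching Model}
Given an order $o$ of the $U$ clients, the first $N$ of them successively take their cheapest available channel, and the others are idle. Let $B(o)$ be the bottleneck of this schedule. GMBA draws independent uniform orders $o_1,o_2,\ldots$, so its bottleneck after $t$ rounds is
\begin{equation}
B_t=\min_{s\le t}B(o_s).
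\end{equation}

\subsection{Problem Formulation}
We want to find $B_t$ and the waiting time $\tau=\min\{t:B_t=\theta^\star\}$. Both are governed by
\begin{equation}
Z(\theta)=\frac{|\{o:B(o)\le\theta\}|}{U!},
\end{equation}
which is a function of the matrix $c$. Indeed,
\begin{equation}\label{eq:geom}
\Prob(B_t>\theta\mid c)=(1-Z(\theta))^t.
\end{equation}
All limits are taken as $N\to\infty$ with $U=U(N)\ge N$. An event holds with high probability (w.h.p.) if its probability tends to one. Asymptotic relations between random quantities hold in probability.

\section{Success Probability of a Greedy Order}\label{sec:prob}
We begin with the mean of $Z(\theta)$ and the location of $\theta^\star$. Define
\begin{equation}
\Phi(\theta)=-\sum_{k=1}^N\ln(1-e^{-k\theta}),\qquad
\theta_-=\frac{\ln N-\ln\ln N}{U},\qquad
\theta_+=\frac{\ln N+3\ln\ln N}{U}.
\end{equation}
Since $-\int_0^\infty\ln(1-e^{-y})\,dy=\pi^2/6$, we have $\Phi(\theta)\le\pi^2/(6\theta)$. The two sides are asymptotically equal if $\theta\to0$ and $N\theta\to\infty$.

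\begin{lemma}\label{lem:mean}
We have $\E Z(\theta)=e^{-\Phi(\theta)}$. Moreover, $\theta_-<\theta^\star\le\theta_+$ w.h.p.
\end{lemma}
\begin{IEEEproof}
In a fixed order, the row of a client is independent of the set of channels left to it. A client that finds $k$ channels thus pays an exponential cost of rate $k$, independently of the past. This gives the mean. Each channel is isolated in $G(\theta_-)$ with probability $(\ln N)/N$, independently, so $\theta^\star>\theta_-$ w.h.p. The upper bound is part of Lemma~\ref{lem:expand} in Appendix~\ref{app:tools}.
\end{IEEEproof}

The first statement is elementary, and the second is classical for $U=N$~\cite{ER}. Note that the mean can be misleading. For $U=O(N)$, the exponents $\Phi(\theta_-)$ and $\Phi(\theta_+)$ agree to leading order, and yet $Z(\theta_-)=0$ w.h.p. Our main theorem says that the mean gives the right exponent as soon as one schedule meets the target.

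\begin{theorem}\label{thm:main}
Let $U=O(N)$, let $\theta=\theta(N)\to0$ be positive and deterministic, and put $\bar\theta=\max\{\theta,\theta^\star\}$. Then
\begin{equation}
\ln Z(\bar\theta)=-\frac{\pi^2/6+o(1)}{\bar\theta}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

By \textbf{Theorem~\ref{thm:main}}, when $U=N$ the number of successful orders jumps at $\theta^\star$ from zero to $N!\exp\{-(\pi^2/6+o(1))N/\ln N\}$.

The difficult half is the lower bound. When $U=N$, a client with no acceptable channel cannot be skipped, and moving it forward changes what later clients can take. We first construct many orders that almost succeed, by combining a second moment estimate with concentration of measure, as Frieze~\cite{Frieze} did for independent sets. We then repair these orders by moving a small set of clients to the end. Prescribing the exact order of the moved clients would cost too much probability. Instead, we show that it suffices to sort them by assignment prices~\cite{SS} that take few distinct values.

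\section{Performance Evaluation}\label{sec:perf}
\subsection{Time to Reach the Optimal Matching}
The first result covers every ratio of clients to channels.

\begin{theorem}\label{thm:time}
For every $U=U(N)\ge N$,
\begin{equation}\label{eq:time}
\ln\tau=(1+o(1))\,\frac{U}{\ln N}\sum_{r=1}^\infty\frac{1-N^{-rN/U}}{r^2}.
\end{equation}
The same formula holds for $\ln\E[\tau\mid c]=-\ln Z(\theta^\star)$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:time}.
\end{IEEEproof}

\textbf{Theorem~\ref{thm:time}} exhibits a crossover when $U$ is of order $N\ln N$. Well below this scale, $\ln\tau\sim\pi^2U/(6\ln N)$. Well above it, $\ln\tau\sim N\ln(U/(N\ln N))$. Thus, for $U=O(N)$, GMBA finds the optimum in $e^{o(N)}$ rounds, but not in $\exp(N^{1-\delta})$ rounds for any fixed $\delta>0$.

\subsection{Convergence Rate and Regret}
One may hope that GMBA is nearly optimal long before time $\tau$. The next theorem measures its progress.

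\begin{theorem}\label{thm:curve}
Let $U=O(N)$ and $t=t(N)\to\infty$. Then
\begin{equation}\label{eq:curve}
B_t=(1+o(1))\max\left\{\frac{\pi^2}{6\ln t},\ \frac{\ln N}{U}\right\}.
\end{equation}
If the rewards are uniform on $[0,1]$, $T\to\infty$ and $\ln T=o(N/\ln N)$, then the cumulative loss in minimum reward is
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\left(e^{-\theta^\star}-e^{-B_t}\right)=\left(\frac{\pi^2}{6}+o(1)\right)\frac{T}{\ln T}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $\theta_t=\pi^2/(6\ln t)$ and fix $\epsilon\in(0,1)$. Theorem~\ref{thm:main} gives $tZ(\max\{(1+\epsilon)\theta_t,\theta^\star\})\to\infty$. It also gives $tZ((1-\epsilon)\theta_t)\to0$, because $Z$ vanishes below $\theta^\star$. Now \eqref{eq:curve} follows from \eqref{eq:geom}, Lemma~\ref{lem:mean} and $B_t\ge\theta^\star$.

For \eqref{eq:regret}, let $T'=\lceil T/\ln^2T\rceil$. The first $T'$ rounds contribute at most $T'$. For the other rounds, $B_T\le B_t\le B_{T'}$. Both bounds are $(1+o(1))\theta_T$, while $\theta^\star=o(\theta_T)$.
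\end{IEEEproof}

According to \textbf{Theorem~\ref{thm:curve}}, halving the bottleneck cost requires squaring the number of rounds. This is consistent with the logarithmic regret bound in~\cite[Theorem~4]{Wei}, which assumes a matching routine more precise than the smallest reward gap. On random rewards, GMBA needs $\exp(\Theta(N/\ln N))$ rounds to reach that precision.

\subsection{Letting the Channels Choose}
Consider the transposed rule. In each round, the $N$ channels are ordered at random, and each takes its cheapest available client. The better schedule is kept as before, and a round takes $O(UN)$ operations. Let $\tau'$ be the waiting time of this rule.

\begin{theorem}\label{thm:transposed}
If $U/N\to\alpha\in(1,\infty)$, then $\ln\tau'=N^{1/\alpha+o(1)}$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:transposed}.
\end{IEEEproof}

With twice as many clients as channels, \textbf{Theorem~\ref{thm:transposed}} replaces the exponent $\pi^2N/(3\ln N)$ by $N^{1/2+o(1)}$. The reason is that the last client in GMBA has one option, whereas the last channel has $U-N+1$.

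\section{Conclusion}\label{sec:concl}
We have determined how long GMBA takes to solve a random max-min scheduling problem, for any number of clients. With $O(N)$ clients, a feasible target $\theta\to0$ is met after $\exp\{(\pi^2/6+o(1))/\theta\}$ rounds, and this remains true at the exact optimum. When a constant fraction of the clients is idle, letting the channels choose is much faster, although still superpolynomial. The results are asymptotic and concern fixed, independent rewards. Correlated rewards and indices that change during learning are left for future work.

\appendices
\section{Auxiliary Lemmas}\label{app:tools}
We often use the following consequence of Markov's inequality. If each member of a finite family has a property with probability $1-o(1)$, uniformly, then w.h.p.\ at least half of the members have it.

\subsection{Short Augmenting Paths}
The use of expansion to obtain short augmenting paths follows Motwani~\cite{Motwani}.

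\begin{definition}
A bipartite graph with $n$ channels and $u\ge n$ clients is \emph{$s_0$-expanding} if the following hold.
\begin{itemize}
\item[(E1)] For $s_0<s\le n/4$, every set of $s$ channels has at least $2s$ neighbors. So does every set of $s$ clients, if in addition $s\ge u-n$.
\item[(E2)] Every set of at least $n/4$ channels is joined by an edge to every set of at least $\max\{n/4,u-n\}$ clients.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:paths}
Suppose that a matching in an $s_0$-expanding graph leaves $f\ge1$ channels free.
\begin{itemize}
\item[(a)] If $f>s_0$, it has an augmenting path through $O(1+\ln(n/f))$ clients.
\item[(b)] If some matching covers all channels, it has an augmenting path through $O(1+s_0+\ln n)$ clients.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Direct the matching edges from clients to channels, and all other edges from channels to clients. Let $A_\rho$ be the set of channels reachable from a free channel using at most $\rho$ matching edges. Let $A'_\rho$ be the set of clients from which a free client is reachable using at most $\rho$ matching edges. Then $|A_0|=f$ and $|A'_0|=u-n+f$.

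Take $r=\lceil\log_2(n/f)\rceil$ in case (a) and $r=\lceil s_0\rceil+\lceil\log_2n\rceil$ in case (b). Suppose that no augmenting path has at most $2r+1$ clients. For $\rho<r$, all neighbors of $A_\rho$ are then matched, and their partners lie in $A_{\rho+1}$. The same holds for $A'_\rho$. By (E1), each set at least doubles while its size lies in $(s_0,n/4]$. In case (b), each set also grows strictly at every step, since otherwise there would be no augmenting path at all. In both cases $|A_r|,|A'_r|>n/4$. By (E2), an edge joins $j\in A_r$ to $i\in A'_r$. Either it is directed from $j$ to $i$, or it is a matching edge and $j$ was reached through $i$. Both alternatives give an augmenting path with at most $2r+1$ clients, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:expand}
W.h.p., $\theta^\star\le\theta_+$, and for every $\theta\ge\theta^\star$ every matching of $G(\theta)$ that is not a schedule has an augmenting path through at most $(\ln N)^5$ clients.
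\end{lemma}
\begin{IEEEproof}
Expansion is preserved when edges are added, and $\theta^\star>\theta_-$ w.h.p. By Lemma~\ref{lem:paths}, it suffices to show that w.h.p.\ $G(\theta_+)$ is $0$-expanding and $G(\theta_-)$ is $(\ln N)^4$-expanding.

Let $\theta=\theta_\pm$. Fix $s$ vertices on one side, and let the other side have $n'\le U$ vertices. The probability that the fixed set has at most $g$ neighbors is at most
\begin{equation}\label{eq:nbr}
\sum_{l\le g}\binom{n'}{l}(s\theta)^le^{-s\theta(n'-g)}\le e^s(U\theta)^ge^{-s\theta(n'-g)}.
\end{equation}
For (E1), take $g=2s$. Sets of clients matter only if $U-N\le s\le N/4$, in which case $U\le5N/4$ and $N-2s\ge U-3s$. On either side, the expected number of violating sets of size $s$ is therefore at most
\begin{equation}
\left[10(U\theta)^2Ne^{-U\theta}\,\frac{e^{3s\theta}}{s}\right]^s.
\end{equation}
The bracket is convex in $s$ and equals $N^{-1/4+o(1)}$ at $s=N/4$. It is $O(1/\ln N)$ at $s=1$ for $\theta_+$, and at $s=(\ln N)^4$ for $\theta_-$. Hence the sum over the relevant $s$ tends to zero.

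For (E2), take $s=\lceil N/4\rceil$ channels and $g=\lfloor\min\{N,U-N/4\}\rfloor\le4U/5$. By \eqref{eq:nbr}, the failure probability is at most $(2eU\theta)^Ne^{-NU\theta/20}=o(1)$.
\end{IEEEproof}

\subsection{Envy in a Greedy Run}
In a greedy run, \emph{pickers} successively take their cheapest available \emph{items}. The pickers are the clients, except in Appendix~\ref{app:transposed}. Among matched pickers, $i'$ \emph{envies} $i$ if the item of $i$ is cheaper for $i'$ than its own. In that case $i$ acted before $i'$. Let $\Gamma(i)$ consist of $i$ and all pickers from which a chain of envy leads to $i$. Put $\Gamma(X)=\bigcup_{i\in X}\Gamma(i)$, and call sets of this form \emph{closed}.

\begin{lemma}\label{lem:envy}
The following statements hold.
\begin{itemize}
\item[(a)] Deleting a closed set from a run does not change the picks of the other matched pickers.
\item[(b)] If a matching with costs at most $\theta$ covers the smaller side, then some order of the pickers has bottleneck at most $\theta$.
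\item[(c)] Consider a run on independent exponential costs in which specified pickers are conditioned to pay at most $\theta$. If picker $l$ finds $k$ items, let $\kappa_l=\min\{\theta,1/k\}$ if it is conditioned, and $\kappa_l=1/k$ otherwise. For all integers $r\ge1$,
\begin{equation}
\E|\Gamma(i)|^r\le r!\,\exp\Big(r\sum_{l\text{ after }i}\kappa_l\Big).
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Every item that a surviving picker prefers to its own belongs to an earlier survivor. The claim follows by induction along the run.

(b) This is known~\cite{AS,Wei}. Among such matchings, take one of least total cost. It has no envy cycle, and no matched picker prefers an uncovered item. List the matched pickers first, each after all those that it envies.

(c) Condition on the sequence of picked items. The rows remain independent, and the cost paid by picker $l$ has mean at most $\kappa_l$. Its costs for the items already taken are rate-one exponentials, independent of what it pays. It therefore envies one of $S$ given earlier pickers with probability at most $S\kappa_l$. Reveal $\Gamma(i)$ along the run, starting from size $S=1$. When $S$ increases by one, the product $S(S+1)\cdots(S+r-1)$ is multiplied by $1+r/S$. Its mean starts at $r!$ and is multiplied by at most $1+r\kappa_l$ at picker $l$.
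\end{IEEEproof}

When the clients pick, we say that the client who finds $k$ channels occupies \emph{slot} $k$. Suppose that every client in a slot $k<1/\theta$ is conditioned. Since $\sum_{l\le k}\min\{\theta,1/l\}\le1+\ln\max\{1,k\theta\}$, the client $i$ in slot $k$ satisfies
\begin{equation}\label{eq:moment}
\E|\Gamma(i)|^r\le r!\,\big(e\max\{1,k\theta\}\big)^r.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Lemma~\ref{lem:mean}, we may assume $\theta\ge\theta_-$, and then $\bar\theta=(1+o(1))\theta$. Markov's inequality applied to $Z(\max\{\theta,\theta_+\})$ gives the upper bound on $Z(\bar\theta)$.

For the lower bound, fix $\epsilon\in(0,1)$. We prove that whenever $\theta\to0$ and $\theta\ge\theta_-/2$, w.h.p.
\begin{equation}\label{eq:goal}
\ln Z(\hat\theta)\ge-\frac{\pi^2/6+o(1)}{\theta},\qquad\text{where }\hat\theta=\max\{(1+\epsilon)\theta,\theta^\star\}.
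\end{equation}
Applying this to $\theta/(1+\epsilon)$ and letting $\epsilon\to0$ gives the theorem. Set
\begin{equation}
a=\frac1{4000},\quad b=\frac a{32},\quad\lambda=N\theta,\quad m=\left\lceil\frac{\lambda^b}{\theta}\right\rceil,\quad h=\left\lfloor\frac N4\right\rfloor,\quad p=\prod_{k=1}^m(1-e^{-k\theta}).
\end{equation}
Then $\lambda=\Omega(\ln N)$, $m=o(N)$ and $p\ge e^{-\pi^2/(6\theta)}$.

Divide the orders into classes, where two orders share a class if they differ only by a permutation of their first $h$ entries. Fix a class $\mathcal C$. The clients in slots $m,\ldots,1$ are called \emph{late}. They are the same for all orders in $\mathcal C$. Let $X$ be the fraction of orders in $\mathcal C$ in which every late client pays at most $\theta$. Let $\mathcal F$ be the $\sigma$-field generated by the rows of all other clients. Then $\E[X\mid\mathcal F]=p$.

\subsection{Second Moment}
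We show that
\begin{equation}\label{eq:second}
\E X^2\le p^2\big(e^H+o(1)\big),\qquad 0\le H=O(\lambda^{-15b}/\theta).
\end{equation}
Run two independent uniform orders $o,o'\in\mathcal C$ on the same matrix. Let $L_k$ and $L'_k$ be the sets of channels available in slot $k$, and put $x_k=|L_k\cap L'_k|$ and $N'=N-h$.

\emph{1) The runs separate.} Let $y=|L_{N'}\setminus L'_{N'}|$. Consider an ordered pair $(i,i')$ among the first $h$ clients. Run the other $h-2$ clients in both orders, and let $J$ be the set of channels taken in neither run. Then $|J|\ge N/2$. Suppose that $i$ precedes $i'$ in $o$ and follows it in $o'$. Suppose also that they have the same first choice and different second choices, and that these three channels lie in $J$. This event has probability at least $(1-o(1))\cdot\frac14\cdot\frac1{8N}$.

On this event, inserting $i$ and $i'$ changes none of the other $h-2$ picks, and the second choice of $i$ lies in $L_{N'}\setminus L'_{N'}$. That channel determines the pair: in $o'$ it is taken by $i$, and the first choice of $i$ is taken by $i'$. Hence $\E y\ge(1-o(1))N/512$.

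Deleting one client from a run leaves exactly one extra channel available from its turn on, by induction along the run. Generate the two orders from independent arrival times. Changing the row and both arrival times of one client then changes $y$ by at most $2$. The bounded differences inequality~\cite{McDiarmid} gives $y\ge N/1000$ with probability $1-e^{-\Omega(N)}$. In that case $x_{N'}\le(1-4a)N'$.

\emph{2) The overlap decays.} In a slot $k\le N'$, the same client acts in both runs, with a fresh row. Write $x=x_k$. Its cheapest channel in $L_k\cup L'_k$ is common to both sets with probability $x/(2k-x)$, and it is then picked in both runs. Otherwise it is picked in one run, and the pick in the other run is uniform. The overlap therefore drops by one with probability
\begin{equation}\label{eq:drop}
\frac{x}{2k-x}+\frac{2(k-x)}{2k-x}\cdot\frac xk=\frac xk\left(1+\frac{k-x}{2k-x}\right),
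\end{equation}
and otherwise it does not change.

This probability is at least $x/k$. Given $x_{N'}$, the variable $x_k$ is thus stochastically at most the number of marked elements in a uniform $k$-subset of $N'$ elements, of which $x_{N'}$ are marked. Let $\mathcal E$ be the event that $x_k\le(1-2a)k$ for all $m\le k\le N'$. Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} gives
\begin{equation}\label{eq:bad}
\Prob(\mathcal E^c)\le e^{-\Omega(N)}+\sum_{k\ge m}e^{-8a^2k}=e^{-\Omega(m)}=o(p^2).
\end{equation}

Put $z=\lambda^{15b}$, $\xi_m=z$ and $\xi_k=\xi_{k-1}(1-(1+a)/k)$ for $k>m$. If $x_k\le(1-2a)k$, then \eqref{eq:drop} is at least $(1+a)x_k/k$. In that case, Bernoulli's inequality gives
\begin{equation}
\E\big[(1+\xi_{k-1})^{x_{k-1}}\mid x_k\big]
\le(1+\xi_{k-1})^{x_k}\left(1-\frac{(1+a)x_k}{k}\cdot\frac{\xi_{k-1}}{1+\xi_{k-1}}\right)
\le(1+\xi_k)^{x_k}.
\end{equation}
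Iterating along the Markov chain $(x_k)$, we obtain
\begin{equation}\label{eq:mgf}
\E\big[\mathbf 1_{\mathcal E}\,z^{x_m}\big]\le e^{N'\xi_{N'}}=\exp\big\{O\big(zm(m/N)^a\big)\big\}=\exp\big\{O(\lambda^{-15b}/\theta)\big\}.
\end{equation}
The last step uses $16b+(b-1)a\le-15b$.

\emph{3) Only equal picks help.} Condition on $\mathcal F$, on $o,o'$, and on the channels picked by the late clients in both runs. The late rows remain independent. In slot $k$, the smallest cost on $L_k\cup L'_k$ is exponential of rate $2k-x_k\le2k$.

If the two picks differ, memorylessness shows that the larger of the two costs is this minimum plus an independent exponential of rate $k$. The maximum of two independent exponentials of rate $k$ is a sum of independent exponentials of rates $2k$ and $k$. Hence both costs are at most $\theta$ with probability at most $(1-e^{-k\theta})^2$. If the two picks agree, this probability is at most
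\begin{equation}
1-e^{-2k\theta}\le(1-e^{-k\theta})^2\left(1+\frac2{k\theta}\right).
\end{equation}
The picks agree in at most $x_m$ late slots. So all late clients pay at most $\theta$ in both runs with conditional probability at most
\begin{equation}\label{eq:joint}
p^2\prod_{k=1}^{x_m}\left(1+\frac2{k\theta}\right)\le p^2z^{x_m}(1-1/z)^{-1-2/\theta}.
\end{equation}
The inequality holds because the product is the coefficient of $s^{x_m}$ in $(1-s)^{-1-2/\theta}$. Combining \eqref{eq:bad}, \eqref{eq:mgf} and \eqref{eq:joint} proves \eqref{eq:second}.

\subsection{A Nearby Matrix Has Many Good Orders}
Put $s_0=N\lambda^{-12}$. Call $o\in\mathcal C$ \emph{regular} for a matrix if its run satisfies the following conditions.
\begin{itemize}
\item[(R1)] Every late client pays at most $\theta$.
\item[(R2)] At most $s_0$ other clients pay more than $\theta$.
\item[(R3)] $\sum_{i\text{ late}}|\Gamma(i)|^2\le m\lambda^{3b}$, and $|\Gamma(i)|\le\lambda^3$ for every scheduled client $i$.
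\end{itemize}
Condition on (R1) for a fixed order. The count in (R2) has mean at most $Ne^{-\lambda^b}=o(s_0)$. By \eqref{eq:moment} with $r=2$, the sum in (R3) has mean $O(m\lambda^{2b})$. With $r=\lceil\ln N\rceil$, the same bound gives $\Prob(|\Gamma(i)|>\lambda^3)\le(er/\lambda^2)^r=o(1/N)$. Thus the fraction $Y$ of regular orders in $\mathcal C$ satisfies $Y\le X$ and $\E(X-Y)=o(p)$.

The \emph{short list} of a client consists of its channels of cost at most $\theta$, in increasing order of cost. Whether an order is regular depends only on $\mathcal F$ and the short lists of the late clients.

We claim that w.h.p.\ one can alter at most $d=\lambda^{-6b}/\theta$ late rows so that the new matrix $c'$ has $Y\ge p/4$. If $\theta>\lambda^{-14b}$, then $H\to0$. Chebyshev's inequality gives $X/p\to1$, hence $Y/p\to1$, and we take $c'=c$.

Now let $\theta\le\lambda^{-14b}$. By Markov's inequality, w.h.p.\ $\E[Y\mid\mathcal F]\ge p/2$ and $\E[Y^2\mid\mathcal F]\le\lambda p^2e^H$. The Paley--Zygmund inequality then yields
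\begin{equation}
\Prob(Y\ge p/4\mid\mathcal F)\ge\frac{e^{-H}}{16\lambda}.
\end{equation}
For a set $\mathcal A$ in a product of $m$ probability spaces, the bounded differences inequality~\cite{McDiarmid} implies
\begin{equation}
\Prob(\mathcal A)\,\Prob(\text{Hamming distance to }\mathcal A\text{ exceeds }d)\le e^{-d^2/(2m)}.
\end{equation}
We apply this to the $m$ late short lists, given $\mathcal F$. Here $d^2/m\sim\lambda^{-13b}/\theta\ge\lambda^b$, so $H+\ln\lambda=o(d^2/m)$. The claim follows. We choose the altered clients and their new rows as functions of $\mathcal F$ and the late short lists only.

\subsection{Reducing the Number of Free Channels}
For $o\in\mathcal C$, let $G_o$ be the subgraph of $G((1+\epsilon)\theta)$ spanned by the late clients and the $m$ channels left to them. This graph uses the true costs $c$. Condition on $\mathcal F$ and the late short lists. This fixes the vertex set of every $G_o$ and the set of orders that are regular for $c'$. By memorylessness, the pairs of $G_o$ are non-edges independently, each with probability at most $e^{-\epsilon\theta}$. As $m/s_0\le\lambda^{12}$, the probability that $G_o$ is not $s_0$-expanding is at most
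\begin{equation}
2\sum_{s_0<s\le m/4}\binom ms\binom m{2s}e^{-\epsilon\theta sm/2}+4^me^{-\epsilon\theta m^2/16}
\le2\sum_{s\ge1}\left[(e\lambda^{12})^3e^{-\epsilon\lambda^b/2}\right]^s+o(1)=o(1).
\end{equation}
Call $o$ \emph{repairable} if it is regular for $c'$ and $G_o$ is $s_0$-expanding. W.h.p., at least a fraction $p/8$ of $\mathcal C$ is repairable. The estimates are the same for all classes, each with its own $c'$. Hence w.h.p.\ at least a fraction $p/16$ of all orders is repairable.

W.h.p.\ we also have $\hat\theta\le3\theta$, the conclusion of Lemma~\ref{lem:expand}, and degree at most $\lambda^2$ for every client in $G(3\theta)$. The last property fails with probability at most $U(3e/\lambda)^{\lambda^2}$. The rest of the proof is deterministic on these events.

Fix a repairable order $o$. Let $M$ be its greedy schedule under $c'$, and let $\Gamma$ refer to this run. Delete from $M$ the edges of the altered clients. By Lemma~\ref{lem:paths}(a), at most $d$ augmentations inside $G_o$, each through $O(\ln\lambda)$ clients, leave at most $s_0$ channels of $G_o$ free. Also delete the edges counted in (R2). The result is a matching $M_1$ of $G(\hat\theta)$ with at most $2s_0$ free channels.

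Let $D_1$ be the union of the sets $\Gamma(i)$ over all clients involved in these deletions and augmentations. By (R3) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:D1}
|D_1|\le\sqrt{O(d\ln\lambda)\,m\lambda^{3b}}+s_0\lambda^3=O\big(\lambda^{-b}\sqrt{\ln\lambda}/\theta\big).
\end{equation}

\subsection{Completing the Schedule with Few Prices}
Let $W=\lceil\lambda^{14}\rceil$. Give an edge $(i,j)$ of $G(\hat\theta)$ the weight $w_{i,j}=W-\rho$ if $j$ is the $\rho$-th cheapest channel of $i$ under the true costs. The weights are integers in $[W-\lambda^2,W-1]$. For a closed set $D\supseteq D_1$, let $\Psi(D)$ be the largest weight of a matching of $G(\hat\theta)$ that contains all edges of $M$ whose clients lie outside $D$. The matching $M_1$ qualifies, so
\begin{equation}\label{eq:psi}
NW-3s_0W\le(N-2s_0)(W-\lambda^2)\le\Psi(D)\le NW.
\end{equation}

Start with $D=D_1$ and choose a matching of weight $\Psi(D)$. If it is not a schedule, Lemma~\ref{lem:expand} provides an augmenting path through at most $(\ln N)^5\le\lambda^6$ clients. Augmenting raises the weight by at least $W-\lambda^8\ge W/2$. Add to $D$ the set $\Gamma(i)$ for every client $i$ on the path that is scheduled in $M$. This adds at most $\lambda^9$ clients and raises $\Psi(D)$ by at least $W/2$. Repeat with the new $D$. By \eqref{eq:psi}, there are at most $6s_0$ such steps, and $6s_0\lambda^9=6\lambda^{-2}/\theta$. Together with \eqref{eq:D1}, this gives a closed set $D$ with
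\begin{equation}
|D|\le K:=\lambda^{-b/2}/\theta
\end{equation}
for which $\Psi(D)$ is attained by a schedule.

Delete $D$ from the first $N$ entries of $o$. The survivors have unaltered rows. By Lemma~\ref{lem:envy}(a), they pick their channels in $M$ under the true costs, and each pays at most $\theta$.

Let $M'$ be the rest of the schedule just found. It is a maximum weight matching in the subgraph of $G(\hat\theta)$ spanned by the clients in $D$, the idle clients and the channels $M(D)$. It covers $M(D)$. By Egerv\'ary's theorem~\cite[Theorem~17.1]{Schrijver}, there are nonnegative integers $y_i$ and $v_j$ with $y_i+v_j\ge w_{i,j}$ on all edges of this subgraph, and with equality on $M'$. In particular, the \emph{prices} $v_j$ lie in $\{0,\ldots,W-1\}$.

Suppose that $(i,j)\in M'$ and that $i$ prefers $j'\in M(D)$ to $j$. Then $(i,j')$ is an edge, and
\begin{equation}
v_{j'}\ge w_{i,j'}-y_i>w_{i,j}-y_i=v_j.
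\end{equation}
Therefore, if the clients of $M'$ follow the survivors in any order of nonincreasing price, each picks its channel in $M'$. A multinomial coefficient with $W$ parts summing to $|D|$ is at most $W^{|D|}$, so there are at least $|D|!/W^{|D|}$ such orders. All have bottleneck at most $\hat\theta$.

\subsection{Counting}
A \emph{prefix} is the list of the first $N$ entries of an order, so $Z(\hat\theta)$ is the fraction of prefixes with bottleneck at most $\hat\theta$. For some integer $q\le K$, at least a fraction $p/(16(K+1))$ of all prefixes come from a repairable order with $|D|=q$. A given list of $N-q$ survivors arises from at most $\binom NqU^q$ prefixes. Each such list has at least $q!/W^q$ successful completions, and distinct lists have distinct completions. Hence
\begin{equation}
Z(\hat\theta)\ge\frac{p}{16(K+1)}\cdot\frac{q!}{\binom NqU^qW^q}\ge\frac{p}{16(K+1)}\left(\frac K{eU}\right)^{2K}W^{-K}.
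\end{equation}
Since $U/K=O(\lambda^2)$, we get $\ln Z(\hat\theta)\ge\ln p-O(1+K\ln\lambda)$. The error is $o(1/\theta)$, which proves \eqref{eq:goal}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}
For $0<\theta\le1$, the terms with $k\le1/\theta$ show that $\Phi(\theta)=\Omega(\min\{N,1/\theta\})$. Consequently,
\begin{equation}\label{eq:deriv}
\theta|\Phi'(\theta)|=\sum_{k=1}^N\frac{k\theta}{e^{k\theta}-1}\le\min\left\{N,\frac{\pi^2}{6\theta}\right\}=O(\Phi(\theta)).
\end{equation}
Thus $\Phi(\theta_-)\sim\Phi((\ln N)/U)\sim\Phi(\theta_+)$. From now on, write $\theta=\theta_-$ and $\Phi=\Phi(\theta_-)$. We have $\Phi=\Omega(N/\ln N)$ and $\Phi\ge N\ln(1/(N\theta))$. Using the first bound for $U\le N^3$ and the second otherwise gives
\begin{equation}\label{eq:large}
\Phi=\Omega(N\ln U/\ln^2N).
\end{equation}

The expression in \eqref{eq:time} equals $-(U/\ln N)\int_0^{N\ln N/U}\ln(1-e^{-y})\,dy$. By monotonicity of the integrand, it differs from $\Phi((\ln N)/U)$ by $O(\ln U)=o(\Phi)$. Given $c$, the time $\tau$ is geometric with mean $1/Z(\theta^\star)$. It therefore suffices to prove that $-\ln Z(\theta^\star)\sim\Phi$.

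For $U=O(N)$, this is Theorem~\ref{thm:main}. By passing to subsequences, we may assume $U\ge3N$. Markov's inequality gives $Z(\theta^\star)\le Z(\theta_+)\le e^{-(1-o(1))\Phi}$ w.h.p., so only the lower bound remains.

\emph{1) A scan that skips clients.} Let $k_0=\lceil N/(\ln N)^{12}\rceil$, and scan the clients in a uniformly random order. Accept a client if its cheapest available channel costs at most $\theta$, and give it that channel. Otherwise skip it. Stop when $k_0$ channels remain.

When $k$ channels first remain, let $\nu_k$ be the number of unaccepted clients that have an available channel of cost at most $\theta$. None of them has been skipped, because the set of available channels only shrinks. For a fixed matrix, the next accepted client is therefore uniform among them. The numbers $\nu_k$ depend only on the matrix and the accepted sequence, and each possible sequence has probability $\prod_{k>k_0}\nu_k^{-1}$.

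\emph{2) There are many accepted sequences.} Now let the matrix be random, and reveal each row when it is scanned. To define all variables, append an unlimited supply of independent rows after the $U$ real ones. The number $S_k$ of clients skipped while $k$ channels remain has mean $1/(e^{k\theta}-1)$. By \eqref{eq:deriv},
\begin{equation}
\E\sum_{k>k_0}S_k\le\frac{\ln(N/k_0)}{\theta}=o(U),\qquad\E\sum_{k>k_0}kS_k\le|\Phi'(\theta)|=o(U\Phi).
\end{equation}
In particular, w.h.p.\ the scan stops within $U/2$ clients and never uses the extra rows.

Put $U_k=U-N+k$. Given the scan up to the moment when $k$ channels first remain, $\nu_k$ is binomial with $U_k-\sum_{l>k}S_l$ trials and success probability $1-e^{-k\theta}$. While at most $U/2$ clients have been scanned, its mean is at least $k_0/4$. By Chernoff's bound, w.h.p.\ every $\nu_k$ is at least $1-N^{-1/3}$ times its conditional mean. Hence w.h.p.
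\begin{equation}\label{eq:options}
\prod_{k>k_0}\frac{\nu_k}{U_k}\ge\exp\Big\{-\Phi-O(N^{2/3})-O\Big(\sum_{k>k_0}kS_k/U\Big)\Big\}\ge e^{-(1+o(1))\Phi}.
\end{equation}

The accepted clients form a greedy run in which every picker is conditioned to pay at most $\theta$. Since $N\theta\le\ln N$, the bound \eqref{eq:moment} with $r=\lceil\ln N\rceil$ shows that w.h.p.\ $|\Gamma(i)|\le(\ln N)^3$ for all accepted $i$. W.h.p., the matrix is such that this property and \eqref{eq:options} hold for at least half of the scanning orders. There are then at least $\frac12e^{-(1+o(1))\Phi}\prod_{k>k_0}U_k$ distinct accepted sequences with $\max_i|\Gamma(i)|\le(\ln N)^3$.

\emph{3) Completion.} Such a sequence defines a matching of $G(\theta^\star)$ with $k_0$ free channels. Complete it by $k_0$ augmenting paths from Lemma~\ref{lem:expand}. Let $D$ be the union of $\Gamma(i)$ over the accepted clients on these paths, so that $|D|\le K:=k_0(\ln N)^8$. Delete $D$ from the sequence. By Lemma~\ref{lem:envy}(a), the survivors keep their channels. The other channels can be matched to the other clients in $G(\theta^\star)$. By Lemma~\ref{lem:envy}(b), the list of survivors therefore extends to an optimal prefix.

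Each prefix arises from at most $(K+1)(NU)^K$ sequences, since it suffices to specify the number, positions and identities of the deleted clients. There are $\prod_{k=1}^NU_k$ prefixes in all. Thus
\begin{equation}
\ln Z(\theta^\star)\ge-(1+o(1))\Phi-O(K\ln U).
\end{equation}
As $K=O(N/\ln^4N)$, the last term is $o(\Phi)$ by \eqref{eq:large}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:transposed}}\label{app:transposed}
Let $Z'(\theta)$ be the fraction of the $N!$ channel orders with bottleneck at most $\theta$. Given $c$, the time $\tau'$ is geometric with mean $1/Z'(\theta^\star)$. In a fixed order, the channels pay independent exponential costs of rates $U,\ldots,U-N+1$. The expected number of costs above $\theta$ is
\begin{equation}
\sigma(\theta)=\sum_{k=U-N+1}^Ue^{-k\theta}=e^{-(U-N)\theta}\,\frac{1-e^{-N\theta}}{e^\theta-1},
\end{equation}
and $\sigma(\theta_\pm)=N^{1/\alpha+o(1)}$. Since $\E Z'(\theta_+)\le e^{-\sigma(\theta_+)}$, Markov's inequality gives $-\ln Z'(\theta^\star)\ge N^{1/\alpha-o(1)}$ w.h.p.

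Conversely, in a fixed order, w.h.p.\ at most $\sigma(\theta_-)\ln N$ channels pay more than $\theta_-$. In Lemma~\ref{lem:envy}(c), we now have $\sum_l\kappa_l\le N/(U-N)=O(1)$. Taking $r=\lceil\ln N\rceil$ shows that w.h.p.\ $|\Gamma(j)|\le(\ln N)^2$ for every channel $j$. W.h.p., at least half of the orders have both properties.

For such an order, delete the edges of cost above $\theta_-$, and restore a schedule of $G(\theta^\star)$ by the paths of Lemma~\ref{lem:expand}. Each path contains as many channels as clients. Let $D$ be the union of $\Gamma(j)$ over the channels on these paths. Then $|D|\le K:=\sigma(\theta_-)(\ln N)^8$. By Lemma~\ref{lem:envy}(a) and (b), moving $D$ to the end and ordering it suitably gives an optimal order. Each optimal order is obtained from at most $(K+1)N^K$ original orders. Hence
\begin{equation}
-\ln Z'(\theta^\star)\le\ln(2K+2)+K\ln N=N^{1/\alpha+o(1)},
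\end{equation}
which matches the lower bound. \hfill$\square$

\end{document}
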